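\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\sk}[1]{\left[#1\right]_{\times}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{I}_3}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\p}{\mathrm{p}}
\newcommand{\e}{\mathbf{e}}
\allowdisplaybreaks

\title{A Rate-Optimal Stochastic Observer for SLAM\\ with Three Persistently Visible Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonlinear stochastic observer is developed for three-dimensional simultaneous localization and mapping (SLAM). The velocity measurements carry unknown constant biases, and both the velocity and the feature measurements carry white noise of unknown, bounded, non-random intensity. The features are fixed and measured without offset. Three labelled non-collinear features remain visible, the others follow any non-random visibility schedule, and the angular velocity and the range are bounded. Earlier stochastic observers guarantee semi-global ultimate boundedness with exact feature measurements. Here, from any initialization, the bias estimates converge almost surely and with mean-square error $O(1/t)$, a feature seen for a total time $\tau$ is mapped with mean-square error $O(1/\tau)$, and the pose error relative to the features does not drift. This holds for every positive gain if the attitude trajectory is non-random, and under an explicit gain condition if it is generated by feedback. For non-random motion and independent isotropic noise of levels $q,r\in(0,1]$ in the velocities and features, the large-time minimax errors of the biases, a feature and the position are shown to be of order $(q^2+r^2)/t$, $r^2/\tau$ and $qr$. A suitably tuned observer attains each of them.
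\end{abstract}

\section{Introduction}

A vehicle that navigates without an external positioning system has to recover its pose and a map of its surroundings from the same body-frame data. This task is known as simultaneous localization and mapping (SLAM) \cite{durrant}. With inexpensive sensors, the velocity readings are biased and every reading is noisy. It is then natural to ask whether an observer can remove these uncertainties from the map as data accumulate, and how quickly.

The classical tools are Gaussian filters. Convergence of the map is established for the linear model \cite{dissanayake}, but the extended Kalman filter can be inconsistent on the nonlinear one \cite{julier}. The analyses in \cite{huang,barrau,zhang} concern the covariance computed by the filter and the observability of its linearization. A second family consists of nonlinear deterministic observers. It includes sensor-based filters \cite{lourenco}, observers on Lie groups \cite{mahony,zlotnik,wang}, hybrid designs \cite{hashemi}, and designs that reduce SLAM to parameter estimation \cite{yi}. Recent members treat inertial sensors with almost global stability \cite{boughellaba,saha}. These observers are proved to converge when the measurements are free of noise.

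The closest works are the stochastic observer of Hashim \cite{hashim}, which needs an inertial measurement unit, and that of Tawhid, Ludher and Hashim \cite{source}, which does not. Both model the velocity noise by Brownian motion of unknown covariance. Theorem~1 of \cite{source} states that the error signals are semi-globally uniformly ultimately bounded. Its ultimate bound contains the size of the true bias, so it stays positive even without noise. The pose error is not among the bounded signals. Moreover, although feature noise appears in the measurement model of \cite{source}, the error identity on which the theorem rests requires exact feature measurements.

This paper uses the same sensors and restores the feature noise. We assume fixed features measured without offset, three of which are always visible, together with bounded angular velocity and range. The contributions are as follows.
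\begin{enumerate}
\item Ultimate boundedness is replaced by global convergence. The bias and map errors tend to zero almost surely and at the square-root rate in every moment, for noise of any bounded non-random intensity. The pose error is eventually bounded by a multiple of the noise level. Any positive gain works for a non-random attitude trajectory, and a sufficiently large gain works under feedback (Theorem~\ref{thm:main}).
\item For non-random motion and independent isotropic noise of level at most one, the large-time errors of a tuned observer are minimax optimal up to constants, in time and in both noise levels (Theorem~\ref{thm:minimax}).
\item With noisy features, neither of the two bounds on the motion can be dropped (Proposition~\ref{prop:need}).
\end{enumerate}
To our knowledge, convergence of both the map and the biases has not previously been proved for this nonlinear model with noise in both sensors.

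Several ingredients are borrowed. Working in the body frame follows \cite{lourenco}. Obtaining a linear regression by filtering goes back to Kreisselmeier \cite{kreisselmeier} and is used for SLAM in \cite{yi}. Our regression is solved in the manner of instrumental variables \cite{soderstrom}. Averaging rotation invariants is the idea behind relative maps \cite{altermatt} and behind the estimator of Pumir, Singer and Boumal \cite{pumir} for discrete noisy copies of a point cloud. A gain driven by an estimate of the noise covariance appears in \cite{hashim,source}. The new step is a matrix-valued instrument for which the unknown map and the unknown motion both cancel from the bias regression. What remains is a martingale and a bounded boundary term, even under feedback.

Section~\ref{sec:problem} sets out the dynamics, measurements and assumptions. Section~\ref{sec:design} presents the observer and its convergence analysis. Section~\ref{sec:limits} compares its performance with that of the best possible estimator. Section~\ref{sec:conclusion} concludes the paper.

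\section{Problem Formulation}\label{sec:problem}

\begin{tabular}{ll}
\textbf{Notation} & \\
$\I$; $\e_1,\e_2,\e_3$ & identity matrix and its columns\\
$\|\cdot\|$, $\langle\cdot,\cdot\rangle$ & Euclidean (Frobenius) norm and inner product\\
$\|X\|_m$ & $(\E\|X\|^m)^{1/m}$ for a random vector or matrix $X$\\
$\varsigma(J)$ & smallest singular value of $J$\\
$\sk{a}$ & matrix with $\sk{a}c=a\times c$
\end{tabular}

\subsection{Preliminaries}

The attitude $R$ belongs to the rotation group $\mathbb{SO}(3)$, and the pose $(R,P)$ to $\mathbb{SE}(3)$. A pose together with $n$ points of $\mathbb{R}^3$ is an element of $\mathbb{SLAM}_n(3)$. For $a,c\in\mathbb{R}^3$ and a matrix $X$ with three rows,
\[
\sk{a}^\top=-\sk{a},\quad \sk{a}c=-\sk{c}a,\quad \sk{Ra}=R\sk{a}R^\top,\quad \|\sk{a}X\|\le\|a\|\|X\|,\quad \|\sk{a}\|^2=2\|a\|^2 .
\]

\subsection{Dynamics and Measurements}

The vehicle moves among fixed features $\p_1,\dots,\p_n$ according to
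\begin{equation}\label{eq:dyn}
\dot R=R\sk{\Omega},\qquad \dot P=RV .
\end{equation}
It measures $\Omega+b_\Omega$ and $V+b_V$ in noise, where $b_\Omega$ and $b_V$ are unknown constants. It also measures $x_i=R^\top(\p_i-P)$ in noise whenever feature $i$ is visible. Let $\chi_i(t)\in\{0,1\}$ indicate visibility, and let $\tau_i(t)=\int_0^t\chi_i\,ds$.

\begin{assum}\label{as:features}
Features $1,2,3$ are non-collinear, and $\chi_1=\chi_2=\chi_3=1$. The other indicators are arbitrary non-random measurable functions.
\end{assum}

A rigid displacement of the whole scene leaves the measurements unchanged. We therefore express everything in the inertial frame determined by
\begin{equation}\label{eq:frame}
\p_1=0,\qquad \p_2=l_1\e_1,\qquad \p_3=l_2\e_1+l_3\e_2,\qquad l_1,l_3>0 .
\end{equation}
The numbers $l_1,l_2,l_3$ are unknown. Define
\begin{equation}\label{eq:L}
L=[\,\p_2,\ \p_3,\ \p_2\times\p_3\,]=\begin{bmatrix}l_1&l_2&0\\0&l_3&0\\0&0&l_1l_3\end{bmatrix}
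\end{equation}
and the body-frame vectors $f_0=x_1$, $f_1=x_2-x_1$, $f_2=x_3-x_1$, $f_3=f_1\times f_2$. Then $f_0=-R^\top P$, $[f_1,f_2,f_3]=R^\top L$, and
\begin{equation}\label{eq:fdot}
\dot f_0=-\sk{\Omega}f_0-V,\qquad \dot f_j=-\sk{\Omega}f_j,\quad j=1,2,3 .
\end{equation}

\subsection{Dynamics in Stochastic Sense}

Let $\beta$ be a standard finite-dimensional Brownian motion on a filtered probability space. The velocities are progressively measurable and locally integrable, so they may depend on past measurements. The integrated sensor outputs start at zero and satisfy
\begin{equation}\label{eq:meas}
dU_\Omega=(\Omega+b_\Omega)dt+\Q_\Omega d\beta,\qquad
dU_V=(V+b_V)dt+\Q_Vd\beta,\qquad
dY_i=\chi_i\,(x_i\,dt+\Q_i\,d\beta).
\end{equation}
Different sensors may have correlated noise. The setting of \cite[Theorem 1]{source} corresponds to $\Q_i=0$ and $\chi_i=1$.

\begin{assum}\label{as:bounds}
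The matrices $\Q_\Omega,\Q_V,\Q_i$ are non-random measurable functions of time. There are constants $q,r,\omega,\rho\ge0$, not supplied to the observer, such that at all times
\[
\|\Q_\Omega\|,\|\Q_V\|\le q,\qquad \|\Q_i\|\le r,\qquad \|\Omega\|\le\omega,\qquad \|P\|\le\rho .
\]
\end{assum}

No bound on $V$ and no excitation condition are needed. Put $Z_0=Y_1$, $Z_1=Y_2-Y_1$ and $Z_2=Y_3-Y_1$. Then $dZ_j=f_j\,dt+dN_j$ for $j=0,1,2$, where $dN_0=\Q_1d\beta$ and $dN_j=(\Q_{j+1}-\Q_1)d\beta$ for $j=1,2$. All stochastic integrals are It\^o integrals.

\section{Stochastic Observer Design}\label{sec:design}

This section constructs an estimate $(\hat R,\hat P,\hat\p_1,\dots,\hat\p_n)\in\mathbb{SLAM}_n(3)$ and bias estimates $\hat b_\Omega,\hat b_V$. The bias errors are $\tilde b_\Omega=b_\Omega-\hat b_\Omega$ and $\tilde b_V=b_V-\hat b_V$. Errors will be measured against
\begin{equation}\label{eq:delta}
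\varepsilon=q+r,\qquad \delta(t)=\frac{\varepsilon}{\sqrt{1+t}}+\frac{1+\ln(1+t)}{1+t}.
\end{equation}
The function $\delta$ is nonincreasing, and $1/(1+t)\le\delta(t)\le\delta(t/2)\le2\delta(t)$.

The only design parameter is a constant $\kappa>0$. The gain is
\begin{equation}\label{eq:gain}
k=\kappa+\hat\sigma,\qquad d\hat\sigma=-\hat\sigma\,dt+dU_\Omega^\top dU_\Omega,\qquad \hat\sigma(0)=0 .
\end{equation}
Here $dU_\Omega^\top dU_\Omega=\sigma\,dt$, with $\sigma=\|\Q_\Omega\|^2$, is the increment of the quadratic variation of the measured signal. Hence $k$ is non-random, $\kappa\le k\le\kappa+q^2$, and $|\dot k|\le q^2$.

Throughout this section, $C$ denotes a constant that may change from line to line. It may depend on $\kappa$, on the order of the moment considered, and on upper bounds for $q$, $r$, $\omega$, $\rho$, $\|b_\Omega\|$, $\|b_V\|$, $\max_i\|\p_i\|$, $1/l_1$, $1/l_3$ and the initial observer state. It does not depend on $t$, $i$, $n$, the visibility schedule or the particular motion.

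\begin{defn}\label{def:noise}
The intensity of a stochastic integral $M=\sum_\ell\int G_\ell\,d\beta_\ell$ is $G=(\sum_\ell\|G_\ell\|^2)^{1/2}$. We write $dX\doteq dX'$ if $dX-dX'=dM$ and $\sup_t\|G(t)\|_m\le C\varepsilon$ for every $m$.
\end{defn}

For such an $M$, a non-random function $g$ and $m\ge2$, the Burkholder--Davis--Gundy and Minkowski inequalities give
\begin{equation}\label{eq:bdg}
\Big\|\sup_{u\le t}\Big\|\int_0^u g\,dM\Big\|\,\Big\|_m\le C\varepsilon\Big(\int_0^tg^2ds\Big)^{1/2}.
\end{equation}

\begin{lem}\label{lem:energy}
Let $X$ have three rows, with $\|X(0)\|\le C$ and
\[
dX=(B-kX-\sk{a}X)\,dt-\sk{\Q_\Omega d\beta}X+dM ,
\]
where $a$ and $B$ are progressively measurable and locally integrable, and $M$ has intensity $G$. Put $w=e^{-2\hat\sigma}\in[e^{-2q^2},1]$. Then
\begin{equation}\label{eq:energy}
d(w\|X\|^2)\le2w\big(-\kappa\|X\|^2+\langle X,B\rangle+G^2\big)dt+2w\langle X,dM\rangle ,
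\end{equation}
in the sense that the martingale parts agree and the drifts are ordered. Further, let $c\ge0$. If $\|B(t)\|_m+\|G(t)\|_m\le C(c+\delta(t))$ for all $t$ and $m$, then $\|X(t)\|_m\le C(c+\delta(t))$ for all $t$ and $m$.
\end{lem}

\textbf{Proof.} Since $\langle X,\sk{v}X\rangle=0$ for every $v$, neither $a$ nor the multiplicative noise contributes a first-order term to $d\|X\|^2$. The It\^o term is at most $(2\sigma\|X\|^2+2G^2)dt$. Thus
\[
d\|X\|^2\le2\big((\sigma-k)\|X\|^2+\langle X,B\rangle+G^2\big)dt+2\langle X,dM\rangle .
\]
Combining this with $\dot w=2(\hat\sigma-\sigma)w$ gives \eqref{eq:energy}.

It suffices to treat even $m=2\ell$. With $\mathcal V=w\|X\|^2$, the drift of $\mathcal V^\ell$ is at most
\[
-2\ell\kappa\mathcal V^\ell+2\ell\mathcal V^{\ell-1/2}\|B\|+2\ell^2\mathcal V^{\ell-1}G^2\le-\kappa\mathcal V^\ell+C(\|B\|^m+G^m)
\]
by Young's inequality. Apply It\^o's formula to $e^{\kappa t}\mathcal V^\ell$, localize, and use Fatou's lemma to get
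\[
\E\|X(t)\|^m\le Ce^{-\kappa t}+C\int_0^te^{-\kappa(t-s)}(c+\delta(s))^m\,ds .
\]
Split the integral at $t/2$. The properties of $\delta$ listed after \eqref{eq:delta} bound the right side by $C(c+\delta(t))^m$. \hfill$\blacksquare$

\medskip
The observer has three parts. The \emph{bias estimator} uses $3\times3$ instruments $\Psi_0,\Psi_1,\Psi_2$:
\begin{align}
d\Psi_0&=-\sk{dU_\Omega}\Psi_0-k\Psi_0\,dt+\I\,dt, &
d\Psi_j&=-\sk{dU_\Omega}\Psi_j-k\Psi_j\,dt+\sk{dZ_j},\quad j=1,2,\label{eq:Psi}\\
dJ_\Omega&=\sum_{j=1}^2\Psi_j^\top\sk{dZ_j}, &
dh_\Omega&=-k\sum_{j=1}^2\Psi_j^\top dZ_j,\label{eq:JO}\\
dJ_V&=\Psi_0^\top dt, &
dh_V&=\Psi_0^\top\big(dU_V+(k\I-[\hat b_\Omega]_\times)dZ_0\big)-dZ_0,\label{eq:JV}\\
\hat b_\Omega&=(\I+J_\Omega^\top J_\Omega)^{-1}J_\Omega^\top h_\Omega, &
\hat b_V&=(\I+J_V^\top J_V)^{-1}J_V^\top h_V .\label{eq:bhat}
\end{align}

The \emph{pose estimator} uses the virtual measurement $dZ_3=\hat f_1\times dZ_2$ and the filters
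\begin{align}
d\hat f_0&=-[dU_\Omega-\hat b_\Omega dt]_\times\hat f_0+k(dZ_0-\hat f_0\,dt)-dU_V+\hat b_V\,dt,\label{eq:f0}\\
d\hat f_j&=-[dU_\Omega-\hat b_\Omega dt]_\times\hat f_j+k(dZ_j-\hat f_j\,dt),\qquad j=1,2,3.\label{eq:fj}
\end{align}
Let $u_1,u_2$ be the Gram--Schmidt orthonormalization of $\hat f_1,\hat f_2$, or $\e_1,\e_2$ if these vectors are dependent. Set
\begin{equation}\label{eq:pose}
\hat R=[u_1,\ u_2,\ u_1\times u_2]^\top,\qquad \hat P=-\hat R\hat f_0 .
\end{equation}

The \emph{map estimator} is
\begin{equation}\label{eq:map}
dS_i=[\hat f_1,\hat f_2,\hat f_3]^\top(dY_i-\chi_i\,dY_1),\qquad \bar S_i=\frac{S_i}{1+\tau_i},\qquad \hat\p_i=\hat L^{-\top}\bar S_i ,
\end{equation}
where $\hat L$ is the matrix in \eqref{eq:L} evaluated at
\begin{equation}\label{eq:lhat}
\hat l_1=\max\Big\{\e_1^\top\bar S_2,\ \frac1{1+t}\Big\}^{1/2},\qquad
\hat l_2=\frac{\e_1^\top\bar S_3}{\hat l_1},\qquad
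\hat l_3=\max\Big\{\e_2^\top\bar S_3-\hat l_2^{\,2},\ \frac1{1+t}\Big\}^{1/2}.
\end{equation}

The accumulators $J_\Omega,J_V,h_\Omega,h_V,S_i$ start at zero. The initial values of $\Psi_j$ and $\hat f_j$ are arbitrary and non-random. The observer has $O(n)$ states. Each equation is affine in its own unknown, with continuous coefficients determined by the preceding equations, so there is a unique solution for all time \cite[Ch.~V]{protter}.

The gain condition for feedback involves
\[
\gamma=\max\{3,\ 2\|\p_2\|^2+2\|\p_3\|^2\}^{1/2},\qquad
\mu=\min\{1,\ \lambda_{\min}(-\sk{\p_2}^2-\sk{\p_3}^2)\},\qquad
\nu=2\omega+\|b_\Omega\| .
\]
Assumption~\ref{as:features} gives $\mu>0$, and by compactness $1/\mu\le C$.

\begin{thm}\label{thm:main}
Let the observer \eqref{eq:gain}, \eqref{eq:Psi}--\eqref{eq:lhat} be driven by the measurements \eqref{eq:meas} of the system \eqref{eq:dyn}, under Assumptions~\ref{as:features} and~\ref{as:bounds}. Suppose that either
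\begin{itemize}
\item[(a)] the attitude trajectory $R(\cdot)$ is non-random, and $\kappa>0$ is arbitrary; or
\item[(b)] the motion is any adapted motion, and
\begin{equation}\label{eq:cond}
2\gamma^3e^{q^2}\Big(\nu+\frac{q^2}{\kappa}\Big)\Big(4r+\frac{q\gamma}{\kappa}\Big)\Big(1+\frac{\nu+q^2}{\kappa}\Big)^2\le\mu^2\sqrt\kappa .
\end{equation}
\end{itemize}
Then, for every initialization, every $m\ge1$, every $t\ge0$ and every $i$,
\begin{align}
\|\tilde b_\Omega(t)\|_m+\|\tilde b_V(t)\|_m&\le C\,\delta(t),\label{eq:resb}\\
\|\hat\p_i(t)-\p_i\|_m&\le C\,\delta(\tau_i(t)),\label{eq:resp}\\
\|\hat R(t)-R(t)\|_m+\|\hat P(t)-P(t)\|_m&\le C\,(\varepsilon+\delta(t)).\label{eq:resT}
\end{align}
In addition, for every $\zeta<1/2$, almost surely $\|\tilde b_\Omega\|+\|\tilde b_V\|=O(t^{-\zeta})$, and $\|\hat\p_i-\p_i\|=O(\tau_i^{-\zeta})$ whenever $\tau_i\to\infty$.
\end{thm}

Condition \eqref{eq:cond} holds at any noise level once $\kappa$ is large enough. It also holds for any $\kappa$ once the noise is small enough.

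\medskip
\textbf{Proof.} H\"older's inequality is used without comment for products of processes whose moments of all orders are controlled. We may take $m\ge2$.

\emph{Step 1: the regression for $b_\Omega$.} Put $D_0=\I$ and $D_j=\sk{f_j}$ for $j=1,2$. Apply Lemma~\ref{lem:energy} to \eqref{eq:Psi} with $a=\Omega+b_\Omega$, $B=D_j$ and $c=1$. This gives $\|\Psi_j(t)\|_m\le C$, and so
\[
d\Psi_j\doteq\big(D_j-k\Psi_j-\sk{\Omega+b_\Omega}\Psi_j\big)dt .
\]
Each $f_j$ is bounded and absolutely continuous, so the product rule for $\Psi_j^\top f_j$ has no covariation term. By \eqref{eq:fdot}, the terms containing $\Omega$ cancel. For $j=1,2$, the term $D_j^\top f_j=-f_j\times f_j$ vanishes as well. Therefore
\begin{align}
d(\Psi_j^\top f_j)&\doteq\Psi_j^\top\big(\sk{b_\Omega}f_j-kf_j\big)dt,\qquad j=1,2,\label{eq:prodj}\\
d(\Psi_0^\top f_0)&\doteq\Psi_0^\top\big(\sk{b_\Omega}f_0-kf_0-V\big)dt+f_0\,dt.\label{eq:prod0}
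\end{align}
Since $-\sk{f_j}b_\Omega=\sk{b_\Omega}f_j$, equations \eqref{eq:JO} and \eqref{eq:prodj} give
\begin{equation}\label{eq:regO}
d(h_\Omega-J_\Omega b_\Omega)\doteq d\big(\Psi_1^\top f_1+\Psi_2^\top f_2\big).
\end{equation}
By \eqref{eq:bdg},
\begin{equation}\label{eq:resO}
\|h_\Omega-J_\Omega b_\Omega\|_m\le C(1+\varepsilon\sqrt t).
\end{equation}

\emph{Step 2: growth of $J_\Omega$ and $J_V$.} We show that, for some $\lambda\ge1/C$, both matrices satisfy
\begin{equation}\label{eq:Jgood}
\mathbb P\{\varsigma(J(t))<\lambda t/4\}\le C(1+t)^{-\ell}\qquad\text{for every }\ell .
\end{equation}
For $J=J_\Omega$, let $\Psi$ and $D$ be the vertical stacks of $\Psi_j$ and $D_j$, $j=1,2$. For $J=J_V$, let $\Psi=\Psi_0$ and $D=D_0$. Let $A$ be block diagonal with blocks $\sk{\Omega+b_\Omega}$, and put $K=\dot D+AD$. In both cases
\[
dJ\doteq\Psi^\top D\,dt,\qquad \|D\|\le\gamma,\qquad D^\top D\ge\mu\I,\qquad \|K\|\le\nu\gamma .
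\]
Write $\Psi=\bar\Psi+\Delta$, where $\bar\Psi$ solves $\frac{d}{dt}\bar\Psi=D-k\bar\Psi-A\bar\Psi$ with $\bar\Psi(0)=0$. Because $A$ is skew-symmetric, $\|\bar\Psi\|\le\gamma/\kappa$. Hence $\Delta$ has bounded moments, and $d\Delta\doteq-(k\Delta+A\Delta)dt$.

Fix a unit vector $v$, and put $z=\bar\Psi v$ and $u=Dv$. From $\dot z=u-kz-Az$,
\[
\int_0^tz^\top u\,ds=\tfrac12\|z(t)\|^2+\int_0^tk\|z\|^2ds\ge\kappa\int_0^t\|z\|^2ds .
\]
With $\Lambda=\gamma(\kappa+q^2+\nu)$, we also have
\[
\frac{d}{dt}(z^\top u)=\|u\|^2+z^\top(Kv-ku)\ge\mu-\Lambda\|z\|\ge\frac\mu2-\frac{\Lambda^2}{2\mu}\|z\|^2 .
\]
Integrate the last inequality and use $|z^\top u|\le\gamma^2/\kappa$. Together with the preceding display, this yields the pathwise bound
\begin{equation}\label{eq:passive}
v^\top\Big(\int_0^t\bar\Psi^\top D\,ds\Big)v\ge\lambda t-C,\qquad \lambda=\frac{\kappa\mu^2}{\Lambda^2},
\end{equation}
for all unit vectors $v$. It remains to control $\int_0^t\Delta^\top D\,ds$.

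In case (a), $A$ and $D$ are non-random. Fix $t$, and solve $\dot\Gamma=k\Gamma-A\Gamma-D$ backwards from $\Gamma(t)=0$. Then $\Gamma$ is non-random, $\|\Gamma\|\le\gamma/\kappa$, and $d(\Delta^\top\Gamma)\doteq-\Delta^\top D\,ds$. Consequently
\[
\Big\|\int_0^t\Delta^\top D\,ds\Big\|_m\le C\sqrt{1+t}.
\]

In case (b), $\Gamma$ would not be adapted, so we use instead
\[
d(k^{-1}\Delta^\top D)\doteq-\Delta^\top D\,dt+k^{-1}\Delta^\top\big(K-k^{-1}\dot kD\big)dt .
\]
This gives
\[
\Big\|\int_0^t\Delta^\top D\,ds\Big\|\le\Lambda'\int_0^t\|\Delta\|\,ds+\xi_1,\qquad
\Lambda'=\frac\gamma\kappa\Big(\nu+\frac{q^2}\kappa\Big),\qquad \|\xi_1\|_m\le C\sqrt{1+t}.
\]
Each block $\Delta_j$ satisfies the equation of Lemma~\ref{lem:energy} with $B=0$. Its additive noise is $-\sk{\Q_\Omega d\beta}\bar\Psi_j$, plus $\sk{dN_j}$ if $j\ne0$. The stacked additive noise has intensity at most $G_0=q\gamma/\kappa+4r$. Sum \eqref{eq:energy} over the blocks and integrate to obtain
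\[
\int_0^t\|\Delta\|^2ds\le\theta^2t+\xi_2,\qquad \theta=\frac{e^{q^2}G_0}{\sqrt\kappa},\qquad \xi_2\ge0,\qquad \|\xi_2\|_m\le C\sqrt{1+t}.
\]
By the Cauchy--Schwarz inequality, $\int_0^t\|\Delta\|ds\le\theta t+\sqrt{t\xi_2}$. Condition \eqref{eq:cond} is exactly $\Lambda'\theta\le\lambda/2$.

In both cases, \eqref{eq:passive} and \eqref{eq:bdg} now give
\[
\varsigma(J)\ge\min_{\|v\|=1}v^\top Jv\ge\frac{\lambda t}2-\xi,\qquad \|\xi\|_m\le C(1+t)^{3/4}\quad\text{for every }m .
\]
Markov's inequality proves \eqref{eq:Jgood}.

\emph{Step 3: the bias errors.} Either formula in \eqref{eq:bhat} can be rewritten as $\hat b-b=(\I+J^\top J)^{-1}\big(J^\top(h-Jb)-b\big)$. For $y>0$, both $y/(1+y^2)$ and $1/(1+y^2)$ are at most $\min\{1,1/y\}$. A singular value decomposition therefore gives
\begin{equation}\label{eq:ridge}
\|\hat b-b\|\le\min\{1,1/\varsigma(J)\}\,\big(\|h-Jb\|+\|b\|\big).
\end{equation}
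By \eqref{eq:Jgood}, the first factor has $L^m$ norm at most $C/(1+t)$ for every $m$. With \eqref{eq:resO},
\begin{equation}\label{eq:bO}
\|\tilde b_\Omega(t)\|_m\le C\delta_0(t),\qquad \delta_0(t)=\frac{\varepsilon}{\sqrt{1+t}}+\frac1{1+t}.
\end{equation}
Note that $\delta_0\le\delta$ and $\int_0^t\delta_0\,ds\le2(1+t)\delta(t)$.

In particular $\hat b_\Omega$ has bounded moments, so \eqref{eq:JV} gives
\[
d(h_V-J_Vb_V)\doteq\Psi_0^\top\big(V+kf_0-[\hat b_\Omega]_\times f_0\big)dt-f_0\,dt .
\]
Adding \eqref{eq:prod0} removes $V$:
\begin{equation}\label{eq:regV}
d\big(h_V-J_Vb_V+\Psi_0^\top f_0\big)\doteq\Psi_0^\top[\tilde b_\Omega]_\times f_0\,dt .
\end{equation}
Thus $\|h_V-J_Vb_V\|_m\le C(1+t)\delta(t)$, and \eqref{eq:ridge} completes the proof of \eqref{eq:resb}.

\emph{Step 4: the pose error.} Let $\tilde f_j=\hat f_j-f_j$ and $dN_3=\hat f_1\times dN_2$. Subtracting \eqref{eq:fdot} from \eqref{eq:f0} and \eqref{eq:fj} gives
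\begin{equation}\label{eq:ferr}
d\tilde f_j=\big(B_j-k\tilde f_j-[\Omega+\tilde b_\Omega]_\times\tilde f_j\big)dt-\sk{\Q_\Omega d\beta}\tilde f_j+dM_j ,
\end{equation}
where
\begin{align*}
B_0&=f_0\times\tilde b_\Omega-\tilde b_V, & dM_0&=f_0\times(\Q_\Omega d\beta)+k\,dN_0-\Q_Vd\beta,\\
B_j&=f_j\times\tilde b_\Omega, & dM_j&=f_j\times(\Q_\Omega d\beta)+k\,dN_j,\qquad j=1,2,\\
B_3&=f_3\times\tilde b_\Omega+k\,\tilde f_1\times f_2, & dM_3&=f_3\times(\Q_\Omega d\beta)+k\,dN_3 .
\end{align*}
Apply Lemma~\ref{lem:energy} with $c=\varepsilon$, first for $j=0,1,2$ and then for $j=3$. The result is
\[
\|\tilde f_j(t)\|_m\le C(\varepsilon+\delta(t)),\qquad j=0,1,2,3 .
\]

By \eqref{eq:frame}, the construction \eqref{eq:pose} applied to $(f_1,f_2)$ returns $R$. It is Lipschitz on a fixed neighborhood of the compact set of possible pairs $(f_1,f_2)$, and it is bounded everywhere. Also $\hat P-P=-\hat R\tilde f_0-(\hat R-R)f_0$. Hence
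\begin{equation}\label{eq:GS}
\|\hat R-R\|+\|\hat P-P\|\le C\big(\|\tilde f_0\|+\|\tilde f_1\|+\|\tilde f_2\|\big),
\end{equation}
with a constant depending only on $\rho$ and the bounds on the geometry. This proves \eqref{eq:resT}.

\emph{Step 5: the filter errors average out.} The errors $\tilde f_j$ need not tend to zero, but their time averages in the inertial frame do. Put $\eta_j=R\tilde f_j$ for $j=1,2,3$. We claim that, for every non-random $\phi:[0,t]\to[0,1]$ with $\int_0^t\phi\,ds\le\tau$,
\begin{equation}\label{eq:avg}
\Big\|\int_0^t\phi\,\eta_j\,ds\Big\|_m\le C(1+\tau)\delta(\tau).
\end{equation}
By \eqref{eq:dyn} and \eqref{eq:ferr}, $d\eta_j\doteq(E_j-k\eta_j)dt$, where
\[
E_j=R(\hat f_j\times\tilde b_\Omega)\quad(j=1,2),\qquad E_3=R(\hat f_3\times\tilde b_\Omega)+k\,\eta_1\times\p_3 .
\]
Define the non-random function $g(s)=\int_s^t\phi(u)\exp(-\int_s^uk)\,du$. It satisfies $\dot g=kg-\phi$, $g(t)=0$, $0\le\kappa g\le1$ and $\int_0^t\kappa g\,ds\le\tau$. The product rule for $g\eta_j$ gives
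\[
\int_0^t\phi\,\eta_j\,ds=g(0)\eta_j(0)+\int_0^tgE_j\,ds+\int_0^tg\,dM ,
\]
with $M$ as in Definition~\ref{def:noise}. The first term is bounded by $C$. The last has $L^m$ norm at most $C\varepsilon\sqrt\tau$ by \eqref{eq:bdg}. Since $\delta_0$ is decreasing, \eqref{eq:bO} gives
\[
\Big\|\int_0^tg\,R(\hat f_j\times\tilde b_\Omega)\,ds\Big\|_m\le C\int_0^t\kappa g\,\delta_0\,ds\le C\int_0^\tau\delta_0\,ds\le C(1+\tau)\delta(\tau).
\]
This proves \eqref{eq:avg} for $j=1,2$. For $j=3$ there is one more term, $(\int_0^tkg\,\eta_1ds)\times\p_3$. It is covered by the case $j=1$ with the weight $\kappa kg/(\kappa+q^2)$, which is non-random and at most $\kappa g$.

\emph{Step 6: the map error.} Let $\eta=[\eta_1,\eta_2,\eta_3]$. We have $R[\hat f_1,\hat f_2,\hat f_3]=L+\eta$ and $x_i-x_1=R^\top\p_i$. Therefore
\[
dS_i=\chi_i(L+\eta)^\top\p_i\,dt+\chi_i\,dM ,
\]
again with $M$ as in Definition~\ref{def:noise}. Use \eqref{eq:avg} with $\phi=\chi_i$, and \eqref{eq:bdg}, to obtain
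\begin{equation}\label{eq:Sbar}
\|\bar S_i-L^\top\p_i\|_m\le C\delta(\tau_i).
\end{equation}

Now $L^\top\p_2=(l_1^2,\,l_1l_2,\,0)^\top$ and $L^\top\p_3=(l_1l_2,\,l_2^2+l_3^2,\,0)^\top$. Hence there are $c_0\ge1/C$ and $t_0\le C$ with the following property. If $t\ge t_0$ and $\|\bar S_i-L^\top\p_i\|\le c_0$ for $i=2,3$, then both maxima in \eqref{eq:lhat} equal their first argument, and
\[
\|\hat L^{-1}-L^{-1}\|\le C\sum_{i=2}^3\|\bar S_i-L^\top\p_i\| .
\]
By \eqref{eq:Sbar} with $\tau_2=\tau_3=t$, the condition on $\bar S_2,\bar S_3$ fails with probability at most $C(1+t)^{-\ell}$ for every $\ell$. On every event, \eqref{eq:lhat} gives $\|\hat L^{-1}\|\le C(1+t)^{3/2}(1+\|\bar S_3\|)$. This crude bound handles both the exceptional event and the interval $t\le t_0$. Thus $\|\hat L^{-1}-L^{-1}\|_m\le C\delta(t)$. Finally,
\begin{equation}\label{eq:psplit}
\hat\p_i-\p_i=\hat L^{-\top}(\bar S_i-L^\top\p_i)+(\hat L^{-\top}-L^{-\top})L^\top\p_i ,
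\end{equation}
and $\delta(t)\le\delta(\tau_i)$. This proves \eqref{eq:resp}.

\emph{Step 7: almost sure convergence.} If random variables satisfy $\|X_\ell\|_m\le C\ell^{a}$ for every $m$, then Markov's inequality and the Borel--Cantelli lemma give $X_\ell=O(\ell^{a'})$ almost surely for every $a'>a$.

The oscillations of $J$ and $h-Jb$ on $[\ell,\ell+1]$ have moments bounded uniformly in $\ell$. This follows from \eqref{eq:bdg}, because $\Psi_j$, $J_\Omega$, $J_V$, $h_\Omega$ and the process in \eqref{eq:regV} have drifts and intensities with bounded moments, and $f_0$ is bounded. The same holds for $S_i-\tau_iL^\top\p_i$ between the successive non-random times at which $\tau_i$ reaches an integer, since its coefficients vanish where $\chi_i=0$.

Combine these facts with \eqref{eq:Jgood}, the bounds on $h-Jb$, and \eqref{eq:Sbar}. Almost surely, $\varsigma(J)\ge\lambda t/8$ for large $t$, $h-Jb=O(t^{1-\zeta})$, and $\bar S_i-L^\top\p_i=O(\tau_i^{-\zeta})$. Equations \eqref{eq:ridge} and \eqref{eq:psplit} finish the proof. \hfill$\blacksquare$

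\begin{rem}
The error signal of \cite{source} is
\[
e_i=\hat\p_i-\hat Rx_i-\hat P=(\hat\p_i-\p_i)-(\hat R-R)x_i-(\hat P-P).
\]
Theorem~\ref{thm:main} gives $\|e_i\|_m\le C(\varepsilon+\delta(\tau_i))$ globally. For a feature with $\tau_i\to\infty$, the ultimate bound is proportional to the noise level and vanishes with it.
\end{rem}

\begin{rem}\label{rem:exact}
No bounds on the motion are stated in \cite{source}. When the features are measured exactly, as they are there, none are needed for estimation. The construction \eqref{eq:pose} applied to $f_0,f_1,f_2$ returns the pose, and hence the map and $\int_0^t(\Omega,V)ds$. Then $t^{-1}\big((U_\Omega,U_V)-\int_0^t(\Omega,V)ds\big)$ estimates $(b_\Omega,b_V)$ with mean-square error at most $2q^2/t$. This procedure differentiates the feature measurements and is unavailable when they contain white noise. Proposition~\ref{prop:need} shows that the bounds on the motion are then needed.
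\end{rem}

\section{Performance Limits}\label{sec:limits}

This section evaluates the observer analytically, against all other estimators. Fix $n$, a visibility schedule satisfying Assumption~\ref{as:features} with all $\tau_i\to\infty$, and a number $H\ge2$. Let $\mathcal C$ be the class of non-random motions, maps and biases such that
\[
\|\Omega\|,\ \|P\|,\ \|\p_i\|,\ \|b_\Omega\|,\ \|b_V\|\le H,\qquad l_1,l_3\ge1/H .
\]
Let the scalar noise channels be independent, with constant level $q$ in each velocity coordinate and $r$ in each feature coordinate. Assumption~\ref{as:bounds} then holds with $\sqrt3q$ and $\sqrt3r$ in place of $q$ and $r$. For a quantity $\vartheta$, define the minimax error
\[
\mathcal R_t(\vartheta)=\inf_{\hat\vartheta}\ \sup_{\mathcal C}\ \E\|\hat\vartheta-\vartheta\|^2 .
\]
The infimum is over all estimators that use the measurements on $[0,t]$. They may also use $q$ and $r$.

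\begin{thm}\label{thm:minimax}
For all $q,r\in(0,1]$ and all sufficiently large $t$,
\[
\mathcal R_t(b_\Omega,b_V)\asymp\frac{q^2+r^2}{t},\qquad
\mathcal R_t(\p_i)\asymp\frac{r^2}{\tau_i(t)}\quad(i\ge2),\qquad
\mathcal R_t(P(t))\asymp\mathcal R_t(R(t),P(t))\asymp qr .
\]
The implied constants depend only on $H$ and $n$, while the threshold on $t$ may also depend on $q$, $r$ and the schedule. The first two orders are attained by the observer with $\kappa=1$ run on the clock $\max\{1,q/r\}\,t$. The last is attained with $\kappa=q/r$ on the original clock.
\end{thm}

\textbf{Proof.} \emph{Upper bounds.} Start all observer states at zero. Put $\alpha=\max\{1,q/r\}$, and feed the observer with
\[
U_\Omega(t'/\alpha),\qquad U_V(t'/\alpha),\qquad \alpha Y_i(t'/\alpha),\qquad t'=\alpha t .
\]
These signals obey \eqref{eq:meas} in the time $t'$, with the velocities and biases divided by $\alpha$ and the visibility times multiplied by $\alpha$. The new noise levels are $q'=q/\sqrt\alpha$ and $r'=r\sqrt\alpha$, and $q'\le r'\le1$. So Theorem~\ref{thm:main}(a) applies with a constant depending only on $H$, and with $\varepsilon\le2\sqrt3\,r'$. For large arguments, the first term of $\delta$ dominates. In the original units, the mean-square errors of the biases and of $\p_i$ are therefore at most
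\[
\alpha^2\frac{Cr'^2}{\alpha t}=\frac{C\max\{q,r\}^2}{t}\qquad\text{and}\qquad\frac{Cr'^2}{\alpha\tau_i}=\frac{Cr^2}{\tau_i}.
\]

For the pose, take $\kappa=q/r$ on the original clock. Then $kr\le q+3q^2r\le4q$. Hence the martingales $M_0,M_1,M_2$ in \eqref{eq:ferr} have intensity at most $C_Hq$, where $C_H$ depends only on $H$. By \eqref{eq:resb}, $\E\|B_j\|^2\to0$ uniformly on $\mathcal C$ for $j=0,1,2$. Insert $2\langle X,B\rangle\le\kappa\|X\|^2+\|B\|^2/\kappa$ into \eqref{eq:energy} and take expectations. Since $w\ge e^{-6}$,
\[
\limsup_{t\to\infty}\ \sup_{\mathcal C}\ \E\|\tilde f_j\|^2\le\frac{2e^6C_H^2q^2}{\kappa}=2e^6C_H^2\,qr .
\]
Now apply \eqref{eq:GS}.

\emph{Lower bounds.} We use Le Cam's two-point method \cite[Ch.~2]{tsybakov}. Take two members of $\mathcal C$. Let $\partial u$ be the difference between their drifts of $(U_\Omega,U_V)$, and let $\partial x_i$ be the difference between their vectors $x_i$. By the Cameron--Martin formula, the Kullback--Leibler divergence between the laws of their measurements on $[0,t]$ is
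\begin{equation}\label{eq:KL}
\frac12\int_0^t\Big(\frac{\|\partial u\|^2}{q^2}+\sum_i\frac{\chi_i\|\partial x_i\|^2}{r^2}\Big)ds .
\end{equation}
If this is at most $1/2$, Pinsker's inequality shows that the two laws have common mass at least $1/2$. If their values of $\vartheta$ are a distance $a$ apart, the two squared errors of any estimate sum to at least $a^2/2$. It follows that $\mathcal R_t(\vartheta)\ge a^2/8$.

As a reference, take $R=\I$, $P=0$, zero biases, $\p_2=\e_1$, and $\p_i=\e_2$ for $i\ge3$. For large $t$, each comparison below stays in $\mathcal C$ and makes \eqref{eq:KL} at most $1/2$.
\begin{enumerate}
\item Shift $b_\Omega$ by a vector of length $a=q/\sqrt t$.
\item Give both members the attitude $R(s)=\exp(s\sk{\e_3})$. In the second member take $P=aR\e_1$, $V=a\e_2$ and $b_V=-a\e_2$, with $a=r/\sqrt{nt}$. Then $\partial u=0$ and $\|\partial x_i\|=a$.
\item Shift $\p_i$ by $a\e_1$, with $a=r/\sqrt{\tau_i(t)}$. For $i\ge2$ this preserves \eqref{eq:frame}.
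\item Take $P(s)=a\,e^{-\alpha'(t-s)}\e_1$ on $[0,t]$ and constant afterwards, with $\alpha'=\sqrt n\,q/r$ and $a^2=qr/\sqrt n$. Then \eqref{eq:KL} is at most $a^2(\alpha'^2/q^2+n/r^2)/(4\alpha')=1/2$.
\end{enumerate}
The first two comparisons give the bound for the biases, the third for the features, and the fourth for the position and the pose. \hfill$\blacksquare$

\begin{prop}\label{prop:need}
Let $q,r>0$. If the bound on $\Omega$ is removed from $\mathcal C$, no estimator of $b_V$ converges in probability to $b_V$ for every member of the class. If instead the bound on $P$ is removed, then $\mathcal R_t(P(t))=\infty$ for every $t>0$.
\end{prop}

\textbf{Proof.} Use the reference map, and let $R(s)=\exp(s^2\sk{\e_3})$. Compare $P=V=b_V=0$ with
\[
P(s)=\int_s^\infty R(u)\e_1\,du,\qquad V=-\e_1,\qquad b_V=\e_1 .
\]
Integration by parts gives $\|P(s)\|\le\min\{2,1/s\}$. Thus $\partial u=0$, and every $\partial x_i$ is square integrable on $[0,\infty)$. By the Cameron--Martin theorem, the two laws of the entire measurement record are equivalent. An estimator cannot converge in probability to different constants under equivalent laws.

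For the second claim, let $R_0\ne\I$ be a rotation about $\e_3$ with $\|R_0-\I\|\le r/\sqrt{nt}$. Compare the constant poses $(\I,\rho\e_1)$ and $(R_0,\rho R_0\e_1)$. Here $\partial u=0$ and $\partial x_i=(R_0^\top-\I)\p_i$, so \eqref{eq:KL} is at most $1/2$ for every $\rho$. The two positions are $\rho\|(R_0-\I)\e_1\|$ apart, and $\rho$ is arbitrary. \hfill$\blacksquare$

\section{Conclusion}\label{sec:conclusion}

A stochastic SLAM observer has been constructed for biased, noisy velocity measurements and noisy feature measurements, with noise of unknown non-random intensity. Given three persistently visible non-collinear features and bounded angular velocity and range, the bias estimates converge globally, as does the estimate of every feature seen for an unbounded total time. The pose error does not drift. No restriction on the gain is needed for non-random attitude trajectories, and an explicit condition covers feedback. For non-random motion and independent isotropic noise of level at most one, a tuned observer attains the minimax order of each error.

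Some limitations remain. The transient is polynomial, whereas noise-free designs can converge exponentially. The lower bounds match in time and noise level, but not in their constants or their dependence on $n$. Offsets in the feature measurements, moving features and the loss of one of the three persistent features are not treated, and no numerical experiments are reported.

\end{document}
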